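\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage{mathrsfs}
\usepackage{enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\head}[1]{\par\vspace{12pt}\noindent{\bf #1}}
\newcommand{\gap}{\par\vspace{12pt}}

\title{Population Thresholds for Harvey's Utilitarian Theorem and the Equivalence of Utility Theories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider $n\ge 2$ individuals with smooth Alt's utility functions on a compact $d$-dimensional region, and ask whether Harvey's Pareto axiom for intensities forces a continuous ethical utility function to be utilitarian when semi-separability is not assumed. We prove that it does for a generic profile if and only if $n<d+N(d)$, where $N(d)$ is the least $N$ for which there is a nonsingular symmetric bilinear map $\R^d\times\R^d\to\R^N$. This threshold is $3d-O(\log d)$. The axiom forces utilitarianism on some nonempty open set of profiles if and only if $n\le 3d$. The first threshold also decides whether Harvey's axiom, together with Harsanyi's axiom and the Pareto criterion for lotteries, generically forces continuous NM utility functions to coincide with Alt's utility functions.
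\end{abstract}

\section{Introduction}
A utilitarian ranks social states by a sum of utilities, and must therefore say which utilities are to be added. Economics offers two candidates. The NM utility function measures attitudes toward risk, and the utility function of Alt (1936) measures the intensity of improvements. Each has its own utilitarian theorem. Harsanyi (1955) showed that respect for unanimous indifference between lotteries makes the ethical NM utility a weighted sum of the individual ones. Harvey (1999) showed that respect for unanimous indifference between improvements does the same for Alt's utility. Because classical utilitarianism concerns the strength of preference, the second theorem is the one that speaks directly to it.

Luce and Raiffa (1957) warned against confusing the two kinds of utility. Hosoya (2023) proved, however, that they must coincide if the axioms of both theorems hold. Fleurbaey and Mongin (2016) had reached a related conclusion, starting from a given utilitarian order on riskless states. Hosoya regards the coincidence as a paradox. He judges Harvey's axiom to be weak, and attributes the paradox to Harsanyi's axiom.

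There is an asymmetry between the two utilitarian theorems. Harsanyi's theorem is valid on any set of states. In contrast, Hosoya's version of Harvey's theorem and his coincidence theorem assume semi-separability, which says that every combination of individual utility levels is attained in some state. If a state is described by $d$ real parameters and $n$ individuals have smooth nonconstant utility functions, this requires $n\le d$. The same is true of any assumption under which the set of utility vectors has an interior point. A public decision, however, often concerns more people than it has parameters. Hosoya gives an example with $d=1$ and $n=2$ in which the coincidence fails. This leaves open how large a society the argument from intensities can support.

In this paper, we answer this question for smooth individual utility functions on a compact region and continuous ethical utility functions. The answer involves a number that goes back to Hopf (1940). Let $N(d)$ be the least $N$ for which there is a symmetric bilinear map $\R^d\times\R^d\to\R^N$ with no zero divisors. We prove that Harvey's theorem holds for a generic profile, in the sense of Baire category, if and only if
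\[n<d+N(d)\]
(Theorem 1). Thus, two parameters support three people, three parameters support seven, and $d$ parameters support $3d-O(\log d)$. Up to $n=3d$, the theorem still holds on a nonempty open set of profiles. For $n>3d$, it fails on an open and dense set, even under a strict Pareto axiom for intensities (Theorem 2).

We then return to the paradox. We impose both Harvey's and Harsanyi's axioms, together with the Pareto criterion for lotteries. Continuous NM utilities must then generically coincide with Alt's utilities if and only if $n<d+N(d)$. For $n>4d$, these axioms are generically compatible with arbitrary individual attitudes toward risk (Theorem 3).

When $n>d$, the utility vectors form a null set, and the usual reduction to Cauchy's equation on a box is unavailable. In the language of additive combinatorics, the problem is to decide when every continuous Freiman homomorphism on a $d$-dimensional surface in $\R^n$ is affine. Conlon and Gowers (2017) studied the corresponding problem for random subsets of finite groups. For smooth surfaces, we know of no earlier determination of the thresholds. Our main tool is a local utilitarian theorem that is valid for all $n<3d$ (Lemma 5). Its case $d=1$, $n=2$ belongs to Lie's classical theory of planar $4$-webs; see Pereira and Pirio (2015). The quadratic example behind our negative results was used in a geometric context by Harrison (2020).

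Section 2 introduces the axioms and the number $N(d)$. Section 3 states the results, Section 4 discusses their meaning and limits, and Section 5 concludes. All proofs are in the appendix.

\section{Preliminaries}
\subsection{States and Profiles}
Fix $d\ge 1$ and $n\ge 2$. Throughout, the state space $X$ is the closure of a nonempty, bounded, connected open subset of $\R^d$. A {\bf profile} is an element $u=(u_1,...,u_n)$ of
\[\mathscr{U}=C^\infty(\R^d,\R^n).\]
Only the values of $u$ on $X$ have an economic meaning. We give $\mathscr{U}$ the topology of uniform convergence of each derivative on compact sets, which is completely metrizable. A property holds for a {\bf generic} profile if it holds on a countable intersection of open and dense subsets of $\mathscr{U}$. By Baire's theorem, such an intersection meets every nonempty open set.

\subsection{Alt's Utility and Harvey's Axiom}
We read $u_i$ as the {\bf Alt's utility function} of individual $i$. That is, writing $[x,y]$ for the move from $y$ to $x$, this individual compares improvements by the rule
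\[[x,y]\ge_i[z,w]\Leftrightarrow u_i(x)-u_i(y)\ge u_i(z)-u_i(w).\]
An ethical Alt's utility function $v:X\to\R$ defines $\ge_0$ in the same way. We consider two axioms, in which $x,y,z,w$ range over $X$ and $i$ over $\{1,...,n\}$.
\begin{description}
\item[(I)] If $[x,y]=_i[z,w]$ for every $i$, then $[x,y]=_0[z,w]$.
\item[(I$^+$)] If $[x,y]\ge_i[z,w]$ for every $i$, then $[x,y]\ge_0[z,w]$. If, in addition, $[x,y]>_i[z,w]$ for some $i$, then $[x,y]>_0[z,w]$.
\end{description}
Axiom (I) is Harvey's axiom. Axiom (I$^+$) implies (I), and with $z=w$ it gives the Pareto criterion on $X$. For a function $f$ and a quadruple $q=(x,y,z,w)$, put
\[\Delta f(q)=f(x)-f(y)-f(z)+f(w).\]
Then, (I) says that $\Delta u(q)=0$ implies $\Delta v(q)=0$.

We say that {\bf Harvey's theorem holds at $u$} if every continuous $v$ satisfying (I) has the form
\begin{equation}\label{util}
v(x)=\sum_{i=1}^na_iu_i(x)+b\qquad(x\in X),
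\end{equation}
where all $a_i$ are positive whenever $v$ satisfies (I$^+$). We say that it {\bf fails strongly at $u$} if some smooth $v$ satisfies (I$^+$) but is not of the form \eqref{util} for any $a\in\R^n$ and $b\in\R$.

\subsection{NM Utility and Harsanyi's Axiom}
Let $u_1^*,...,u_n^*$ and $v^*$ be real functions on $X$, read as the individual and ethical {\bf NM utility functions}. Their expectations define weak orders $\succeq_1,...,\succeq_n$ and $\succeq_0$ on the finitely supported lotteries on $X$. Consider the following axiom.
\begin{description}
\item[(i$^+$)] If $P\succeq_iQ$ for every $i$, then $P\succeq_0Q$. If, in addition, $P\succ_iQ$ for some $i$, then $P\succ_0Q$.
\end{description}
This is Harsanyi's indifference axiom together with the Pareto criterion for lotteries. We use Harsanyi's theorem in the following form.\footnote{See De Meyer and Mongin (1995), or Theorem 1 of Hosoya (2023).}

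\head{Theorem}. Axiom (i$^+$) holds if and only if $v^*=\sum_ia_i^*u_i^*+b^*$ for some $a_1^*,...,a_n^*>0$ and $b^*\in\R$.

\gap
A {\bf Harsanyi--Harvey society} based on $u$ is a tuple $(v,v^*,u_1^*,...,u_n^*)$ of continuous real functions on $X$ such that
\begin{enumerate}[1)]
\item $u_i^*$ and $u_i$ induce the same order on $X$ for each $i$, and so do $v^*$ and $v$;
\item axioms (I) and (i$^+$) hold.
\end{enumerate}

The profile is {\bf semi-separable} if $u(X)=\prod_iu_i(X)$. Hosoya (2023) derives \eqref{util} from this condition, axiom (I), and the Pareto criterion. His Theorem 3 implies that, if $u$ is semi-separable and at least two of the $u_i$ are nonconstant, then $u_i^*$ is a positive affine transform of $u_i$ in every Harsanyi--Harvey society.\footnote{He needs the Pareto criterion only on $X$. Without semi-separability, that would be too weak. If $n>d$ and $u$ is near an injective linear map whose components sum to zero, then no state Pareto-dominates another, and even a constant ethical utility obeys the criterion on $X$.} We do not assume semi-separability.

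\subsection{Hopf's Number}
A bilinear map $B:\R^d\times\R^d\to\R^N$ is {\bf nonsingular} if $B(h,k)=0$ implies that $h=0$ or $k=0$. Let $N(d)$ be the least $N$ for which a symmetric nonsingular $B$ exists. Clearly $N(d)\ge d$, and multiplication of polynomials of degree less than $d$ shows that $N(d)\le 2d-1$. Real and complex multiplication give $N(1)=1$ and $N(2)=2$.

Hopf (1940) related $N(d)$ to embeddings of real projective spaces. It is known that, for $r\ge 1$, $N(d)=2d-1$ if $d=2^r+1$ and $N(d)=2d-2$ if $d=2^r+2$, and that $N(d)\ge 2d-6\log_2d$ for $d\ge 2$. See Wang and Xu (2019), where $N(d)$ appears as the least number of measurements in generalized real phase retrieval. Our proofs use only the definition and the bound $N(d)\le 2d-1$.

\section{Main Results}
The first result determines when Harvey's theorem is generically true.

\head{Theorem 1}. If $n<d+N(d)$, then Harvey's theorem holds at a generic profile. If $n\ge d+N(d)$, then it fails strongly on a nonempty open set of profiles.

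\gap
The second determines when it is generically false.

\head{Theorem 2}. If $n\le 3d$, then Harvey's theorem holds on a nonempty open set of profiles. If $n>3d$, then it fails strongly on an open and dense set of profiles.

\gap
The third concerns the equivalence of the two utility theories.

\head{Theorem 3}.
\begin{enumerate}[1)]
\item If $n<d+N(d)$, then a generic profile $u$ has the following property: in every Harsanyi--Harvey society based on $u$, each $u_i^*$ is a positive affine transform of $u_i$.
\item If $n\ge d+N(d)$, then there is a nonempty open set of profiles $u$ with the following property: for arbitrary continuous and strictly increasing $\varphi_1,...,\varphi_n:\R\to\R$, some Harsanyi--Harvey society based on $u$ has $u_i^*=\varphi_i\circ u_i$ for all $i$. If $n>4d$, this open set can be taken to be dense.
\end{enumerate}

For small $d$, the thresholds in Theorems 1 and 2 are as follows.
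\begin{center}
\begin{tabular}{l|cccccc}
$d$&1&2&3&4&5&6\\\hline
generically true for $n\le$&--&3&7&9&13&15\\
generically false for $n\ge$&4&7&10&13&16&19
\end{tabular}
\end{center}
Strictly between the two rows, the theorem holds on one nonempty open set and fails strongly on another.

Two examples with $d=2$ show where bilinear maps enter. Let $u_1(x)=x_1$ and $u_2(x)=x_2$. These two people both regard $[x,y]$ and $[z,w]$ as equal exactly when the four states form a parallelogram $(x,x+h,x+k,x+h+k)$.

First, add one person with $u_3(x)=-x_1^2-x_2^2$. This person agrees exactly when $h\cdot k=0$, so (I) says that $\Delta v=0$ on rectangles. For smooth $v$, small rectangles show that the Hessian of $v$ is a multiple of the identity at each point. That multiple must be constant, and \eqref{util} follows, although the profile is not semi-separable.

Second, add instead two people with $u_3(x)=x_1^2-x_2^2$ and $u_4(x)=x_1x_2$. They agree exactly when the product of $h$ and $k$, as complex numbers, is zero. Then $h=0$ or $k=0$, and so every $v$ satisfies (I). Theorem 1 says that a multiplication without zero divisors is the only obstruction to the generic validity of Harvey's theorem.

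\head{NOTE}: Smoothness and genericity are required only of the individual Alt's utility functions. The functions $v$, $v^*$, and $u_i^*$ are merely continuous, and they may be chosen after $u$ is known. In particular, the generic set does not depend on the welfare weights.

\section{Discussion}
\subsection{The Strength of Harvey's Axiom}
Axiom (I) asks society to respect unanimity, and its strength depends on how often unanimity occurs. Fix a state $x$. A unanimous comparison involving $x$ is a solution of $n$ equations in the $3d$ unknown coordinates of $y,z,w$. This count explains the number $3d$. It does not say whether the equations have nontrivial real solutions, which is where $N(d)$ enters. Nor does it say whether those solutions determine $v$, which is the main content of the proofs.

Harsanyi's axiom has no such threshold, because a lottery may involve as many states as we wish. Indeed, if $u$ and $v$ are read as NM utility functions, then (I) is Harsanyi's axiom restricted to even-chance lotteries. Theorems 1 and 2 therefore also give the thresholds for Harsanyi's theorem when the only source of randomness is one fair coin.

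\subsection{The Source of the Paradox}
Hosoya (2023) concludes that whoever wishes to distinguish the two kinds of utility must give up Harsanyi's axiom. Theorem 3 shows how far this conclusion reaches. Generically, it remains correct for populations nearly three times as large as semi-separability permits, when $d$ is large. For $n>4d$, it is generically incorrect. One may then keep both axioms and give each person any attitude toward risk.

There is a price for this escape. In such a large society, Harvey's axiom generically no longer implies utilitarianism in Alt's utilities. A utilitarian who wants to derive the sum from this axiom needs ethical and individual judgments on a larger space of hypothetical states. For generic smooth profiles, its dimension must be at least $n/3$, and $n/3+O(\log n)$ is enough.

\subsection{Limits of the Results}
Genericity refers to the space of all smooth profiles. Our generic statements apply to any open class, such as profiles with positive gradients and negative definite Hessians on $X$. They do not decide the matter for a thin class, such as economies without externalities. The first threshold is exact in terms of $N(d)$, but we do not compute any new value of $N(d)$. Finally, for $3d<n\le 4d$, we do not determine whether the open set in part 2) of Theorem 3 can be dense.

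\section{Conclusion}
We removed semi-separability from Harvey's utilitarian theorem for smooth profiles on a compact $d$-dimensional region. For continuous ethical utilities, the theorem is generically true exactly when $n<d+N(d)$, and generically false exactly when $n>3d$. The first inequality also characterizes the generic coincidence of NM and Alt's utilities in Harsanyi--Harvey societies. Thus, whether the argument from intensities leads to utilitarianism, and whether it conflicts with the position of Luce and Raiffa, depends on the number of people relative to the dimension of the decision.

\appendix
\section{Proofs}
We use three standard facts. First, a real algebraic set of dimension $e$ is a finite union of manifolds of dimension at most $e$. Second, a projection of a semialgebraic set defined over $\Q$ is again such a set, and a null set of this kind lies in the zero set of a nonzero rational polynomial. For these, see Bochnak et al.\ (1998). Third, composition with a smooth submersion extends continuously to distributions (H\"ormander 1990, Theorem 6.1.2). If the composite is zero, then the distribution vanishes on the image of the submersion, as one sees in local product coordinates.

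\subsection{Typical Profiles}
Let $J_p=n\binom{p+d}{d}$. We call $u\in\mathscr{U}$ {\bf typical} if, for all $p\ge 0$ and all distinct $x^1,...,x^M\in\R^d$, the coordinates of the $x^l$ together with the $MJ_p$ numbers $\partial^\beta u_i(x^l)$, $|\beta|\le p$, generate a field of transcendence degree at least $MJ_p$ over $\Q$.\footnote{This way of expressing multijet transversality is close to the strong transcendence of Le Gal (2010).} From now on, ``the derivatives'' of $u$ at a point means all $\partial^\beta u_i$ with $|\beta|\ge 1$.

\head{Lemma 1}. A generic profile is typical.

\head{Proof of Lemma 1}. Fix $M$ and $p$, disjoint closed balls $W_1,...,W_M$ with rational centers and radii, and an algebraic set $Z\subset\R^{Md+MJ_p}$ defined over $\Q$ with $\dim Z<MJ_p$. Consider the set of $u$ such that $(x^l,\partial^\beta u_i(x^l))_{l,i,\beta}\notin Z$ whenever $x^l\in W_l$ for all $l$. It is open by compactness.

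To see that it is dense, add to $u$ a polynomial map of degree at most $p$ near each $W_l$, using fixed cutoff functions with disjoint supports. These perturbations have $MJ_p$ parameters. The points $x^l$ and prescribed Taylor coefficients at them determine the parameters uniquely and smoothly. Hence, the bad parameters lie in a smooth image of a part of $Z$, which is a null set.

There are countably many choices of the above data. A tuple of transcendence degree less than $MJ_p$ lies in some such $Z$, so every $u$ in all these open and dense sets is typical. $\blacksquare$

\head{Lemma 2}. Let $u$ be typical, and let $E\subset\R$ be a finitely generated field.
\begin{enumerate}[1)]
\item The values and derivatives of $u$ at distinct points of $\Q^d$ are algebraically independent over $\Q$. In particular, $1,u_1,...,u_n$ are linearly independent on every nonempty open set.
\item Let $S_1,S_2,...$ be pairwise disjoint finite subsets of $\R^d$. Suppose that, for each $l$, the points of $S_l$ have at most $r$ irrational coordinates in total, and the values of $u$ on $S_l$ satisfy $r$ independent affine equations over $E$. Then, for some $l$, the derivatives of $u$ at the points of $S_l$ are algebraically independent over $E$.
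\item Suppose that $\sum_{l,\beta}c_{l\beta}\partial^\beta u(x^l)=0$ in $\R^n$, where the sum is finite, $\beta=0$ is allowed, the $x^l\in E^d$ are distinct, and the $c_{l\beta}\in E$ are not all zero. Then, $E$ has transcendence degree at least $n$.
\end{enumerate}

\head{Proof of Lemma 2}. Claim 1) follows from the definition. Let $e$ be the transcendence degree of $E$.

If 2) fails, choose $p$ so large that each of $S_1,...,S_{e+1}$ has an algebraic relation among derivatives of order at most $p$. The coordinates, values, and these derivatives at $S_l$ then have transcendence degree at most $r+|S_l|J_p-r-1$ over $E$. Together, the $e+1$ sets give transcendence degree at most $e+\sum_l|S_l|J_p-(e+1)$ over $\Q$, which contradicts typicality.

In 3), let there be $M$ points and let $|\beta|\le p$. The $MJ_p$ numbers $\partial^\beta u_i(x^l)$ satisfy $n$ independent linear equations over $E$. Hence, $MJ_p\le e+MJ_p-n$. $\blacksquare$

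\gap
If $\Theta$ is a polynomial in finitely many of the derivatives at one point, we write $\Theta[u](x)$ for its value at $x$. We say that $v$ is {\bf locally utilitarian} at an interior point $x$ of $X$ if $v=a\cdot u+b$ near $x$ for some $(a,b)\in\R^{n+1}$.

\head{Lemma 3}. Let $d\ge 2$, let $u$ be typical, and let $\Theta\neq 0$ have rational coefficients. If a continuous $v:X\to\R$ is locally utilitarian at every interior point where $\Theta[u]\neq 0$, then \eqref{util} holds.

\head{Proof of Lemma 3}. We may assume that $\Theta$ is square-free. Let $D_\alpha\Theta$ be the polynomial given by the chain rule, so that $(D_\alpha\Theta)[u]=\partial_\alpha(\Theta[u])$.

We first show that $\Theta$ and $D_\alpha\Theta$ are coprime. A common irreducible factor $\Theta_1$ would divide $D_\alpha\Theta_1$, because $\Theta$ is square-free. Let $\zeta$ be a variable of highest order in $\Theta_1$. The variable $D_\alpha\zeta$ does not occur in $\Theta_1$, and its coefficient in $D_\alpha\Theta_1$ is $\partial\Theta_1/\partial\zeta$. This coefficient is not divisible by $\Theta_1$, a contradiction.

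By Lemma 2.1), the pair $(a,b)$ is unique and locally constant where $\Theta[u]\neq 0$, and this includes all rational interior points. Join two such points by a path in the interior of $X$ that consists of segments parallel to the axes with rational endpoints. Suppose that $\Theta[u](x)=0$ at a point of a segment in direction $\alpha$. Then $\partial_\alpha(\Theta[u])(x)\neq 0$. Otherwise, the derivatives at $x$ would satisfy two coprime equations, while $x$ has at most one irrational coordinate. For large $p$, the transcendence degree at $x$ would be at most $1+J_p-2$.

Hence, the path contains finitely many zeros of $\Theta[u]$. Near each of them, the zero set is a graph over the other $d-1$ coordinates and has two connected sides. Let $(a,b)$ and $(a',b')$ be the pairs on these sides. By continuity,
\[(a-a')\cdot u+b-b'=0\]
on the graph. Because $d\ge 2$, the graph has infinitely many points with $d-1$ rational coordinates. If $a\neq a'$, Lemma 2.2) with $r=1$ and $E=\Q(a,a',b,b')$ gives a point of the graph whose derivatives are algebraically independent. This contradicts $\Theta[u]=0$. Thus, $(a,b)=(a',b')$.

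All rational interior points therefore have the same pair, and \eqref{util} follows by continuity. $\blacksquare$

\subsection{A Local Utilitarian Theorem}
In this subsection, $n<3d$. We first treat formal power series, and then transfer the result to continuous functions.

Let $\zeta^j_{i\beta}$ be indeterminates, where $j\in\{1,2,3,4\}$, $i\in\{1,...,n\}$, and $\beta$ is a multi-index in $d$ variables with $|\beta|\ge 1$. Let $K$ be the field that they generate over $\Q$. Let $\xi=(\xi^1,...,\xi^4)$, where each $\xi^j$ consists of $d$ variables, and define
\[U_i^j=\sum_\beta\zeta^j_{i\beta}\frac{(\xi^j)^\beta}{\beta!},\qquad F_i=\sum_{j=1}^4U_i^j\in K[[\xi]].\]
A series is {\bf separated} if it has the form $\sum_jg_j(\xi^j)$ with $g_j(0)=0$.

\head{Lemma 4}. Every separated series $G$ in the ideal $(F_1,...,F_n)$ is a $K$-linear combination of $F_1,...,F_n$.

\head{Proof of Lemma 4}. Put $R=K[[\xi]]/(F_1,...,F_n)$. Every $n\times n$ minor of the Jacobian of $F$ at $0$ is nonzero. By the formal implicit function theorem, we can eliminate any $n$ variables, and $R$ is the power series ring in the remaining $4d-n\ge d+1$ variables. In particular, for each $j$ we can write $R=K[[\xi^j,t]]$, where $t$ may be chosen to include any prescribed variable outside $\xi^j$.

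Let $\mathfrak{m}$ be the maximal ideal of $R$, and let $\ord$ denote the order of vanishing. Let $S\subset R$ be the image of the separated series, and put
\[\bar S=\bigcap_p(S+\mathfrak{m}^p),\qquad \mathscr{M}=\{\lambda\in R\mid\lambda\bar S\subset\bar S\}.\]
Then, $\mathscr{M}$ is a $K$-algebra.

\head{Step 1}. If $H=\sum_i\lambda_iF_i$ is separated, then the class of each $\lambda_i$ belongs to $\mathscr{M}$.

\head{Proof of Step 1}. Let $\delta=\partial/\partial\zeta^j_{i\beta}$ act on the coefficients of power series. This is a derivation that maps separated series to separated series. We have
\[\delta H=\lambda_i\frac{(\xi^j)^\beta}{\beta!}+\sum_l(\delta\lambda_l)F_l.\]
Thus, $\lambda_i(\xi^j)^\beta\in S$ for all $j$ and $|\beta|\ge 1$. Modulo any power of $\mathfrak{m}$, each element of $\bar S$ is a linear combination of the $(\xi^j)^\beta$. Hence, $\lambda_i\bar S\subset\bar S$. $\blacksquare$

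\head{Step 2}. For each $j$, $\mathscr{M}\subset K[[\xi^j]]$.

\head{Proof of Step 2}. Write $R=K[[\xi^j,t]]$. Suppose that $\lambda\in\mathscr{M}$ and $g=\partial\lambda/\partial t_s\neq 0$ for some $s$. Consider polynomials $\Pi(\xi^j,\Lambda)$ over $K$, of degree at most $r$ in $\Lambda$ and total degree at most $r$ in $\xi^j$, such that $\Pi(0,\Lambda)=0$. Because $\mathscr{M}$ is an algebra, $\Pi(\xi^j,\lambda)\in\bar S$.

The derivative of $\Pi(\xi^j,\lambda)$ with respect to $t_s$ is $g\,\Pi_\Lambda(\xi^j,\lambda)$. Therefore,
\[\ord\Pi(\xi^j,\lambda)\le 1+\ord g+\ord\Pi_\Lambda(\xi^j,\lambda).\]
If $\Pi\neq 0$, at most $r$ differentiations in $\Lambda$ lead to a nonzero polynomial in $\xi^j$ alone, whose order is at most $r$. Thus, $\ord\Pi(\xi^j,\lambda)\le cr$, where $c=2+\ord g$. Our space of polynomials therefore injects into $(S+\mathfrak{m}^{cr+1})/\mathfrak{m}^{cr+1}$, and
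\[(r+1)\left[\binom{r+d}{d}-1\right]\le 4\binom{cr+d}{d}.\]
The left side grows like $r^{d+1}$ and the right side like $r^d$, a contradiction. $\blacksquare$

\head{Step 3}. $\mathscr{M}=K$.

\head{Proof of Step 3}. Take $\lambda\in\mathscr{M}\cap\mathfrak{m}$. By Step 2, $\lambda=g_1(\xi^1)=g_2(\xi^2)$ in $R$. Thus, in $K[[\xi]]$,
\begin{equation}\label{mu}
g_1(\xi^1)-g_2(\xi^2)=\sum_i\mu_iF_i
\end{equation}
for some $\mu_i$. By Steps 1 and 2, the class of each $\mu_i$ lies in $K[[\xi^1]]$.

Let $s$ be the first variable of $\xi^3$, and put $V_i=\partial U_i^3/\partial s$. Differentiating \eqref{mu} in $s$ gives $\sum_i\mu_iV_i=0$ in $R$. Now write $R=K[[\xi^1,t]]$ with $s$ among the variables $t$, and let $T$ be differentiation with respect to $s$ in these coordinates. Because $T\mu_i=0$,
\begin{equation}\label{wr}
\sum_i\mu_iT^kV_i=0\qquad(k=1,...,n).
\end{equation}

Let $m_{ik}$ be the constant term of $T^kV_i$, and put $\theta_{ik}=\zeta^3_{i,(k+1,0,...,0)}$. By implicit differentiation, the constant term of $T^l\xi^3$ involves only indeterminates with $|\beta|\le l$. Since $Ts=1$, the chain rule shows that $m_{ik}-\theta_{ik}$ involves no $\theta_{i'k'}$ with $k'\ge k$. Hence, the $n^2$ indeterminates $\theta_{ik}$ can be recovered successively from the $m_{ik}$ and the other indeterminates. It follows that the $m_{ik}$ are algebraically independent, and so $\det(m_{ik})\neq 0$.

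By \eqref{wr}, all $\mu_i$ vanish in $R$. Differentiating \eqref{mu} in the variables $\xi^1$, we find that all partial derivatives of $g_1$ vanish in $R$. Since $K[[\xi^1]]$ embeds in $R$, we obtain $g_1=0$. $\blacksquare$

\gap
Finally, write $G=\sum_i\lambda_iF_i$. By Steps 1 and 3, the class of $\lambda_i$ is some $a_i\in K$. Then $G-\sum_ia_iF_i$ belongs to the square of the ideal, so its partial derivatives vanish in $R$. Each of them is a series in a single $\xi^j$, and hence is zero. Thus, $G=\sum_ia_iF_i$. $\blacksquare$

\gap
Put $(\sigma_1,...,\sigma_4)=(1,-1,-1,1)$. For a profile $u$ and $q=(x^1,...,x^4)$, let $\zeta(q)$ be the family of numbers $\zeta^j_{i\beta}=\sigma_j\partial^\beta u_i(x^j)$.

\head{Lemma 5}. If $n<3d$, there is a nonzero polynomial $\Theta^*\in\Q[\zeta]$ with the following property. Let $u\in\mathscr{U}$, and let $q=(x^1,...,x^4)$ consist of interior points of $X$, with $\Delta u(q)=0$ and $\Theta^*(\zeta(q))\neq 0$. Then, every continuous $v$ satisfying (I) is locally utilitarian at $x^1$.

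\head{Proof of Lemma 5}. We include all $n\times n$ minors of the Jacobian of $\Delta u$ among the factors of $\Theta^*$. Then, near $q$, the set $\Gamma=\{\Delta u=0\}$ is a manifold, and its four projections to $\R^d$ are submersions. Fix $n$ of the $4d$ variables to be eliminated, and use the others, denoted by $t$, as coordinates on $\Gamma$.

Let $f_1,...,f_4$ be smooth functions, and let $G$ be the restriction of $\sum_jf_j(x^j)$ to $\Gamma$. For $|\gamma|\ge 1$, implicit differentiation expresses $\partial_t^\gamma G$ as a linear form $L_\gamma$ in finitely many of the symbols $f^j_\beta=\partial^\beta f_j(x^j)$, $|\beta|\ge 1$. Its coefficients are elements of $K$ evaluated at the current point, and their denominators are powers of a minor. The same forms compute the derivatives at $0$ of the class in $R=K[[t]]$ of the separated series $\sum f^j_\beta(\xi^j)^\beta/\beta!$.

By Lemma 4, every $K$-valued solution of all the equations $L_\gamma=0$ is therefore a $K$-linear combination of the $n$ solutions $f^j_\beta=\zeta^j_{i\beta}$. Consequently, every linear form that vanishes on these $n$ solutions is a finite $K$-linear combination of the $L_\gamma$. Indeed, a form outside the span of the $L_\gamma$ is separated from that span by a linear functional, and such a functional is a solution.

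Define linear forms $\lambda_1,...,\lambda_n$ by solving
\begin{equation}\label{mult}
\partial_\alpha f_j(x^j)-\sum_i\lambda_i\sigma_j\partial_\alpha u_i(x^j)=0
\end{equation}
for the $n$ pairs $(j,\alpha)$ that correspond to eliminated variables. Consider the left sides of \eqref{mult} for all $4d$ pairs, and the linear forms that express $\partial\lambda_i/\partial t_s$ on $\Gamma$. These finitely many forms vanish when $f_j=\sigma_ju_l$, because $\lambda$ is then the $l$-th unit vector. Hence, each of them is a finite combination of the $L_\gamma$. We include the denominators of all coefficients in these combinations among the factors of $\Theta^*$. Near $q$ on $\Gamma$, each of these forms then equals a finite sum $\sum_\gamma c_\gamma\partial_t^\gamma G$, with smooth $c_\gamma$ that do not depend on the $f_j$.

Now take $f_j=\sigma_jv_\varepsilon$, where $v_\varepsilon$ is a mollification of $v$, and let $\varepsilon\to 0$. By (I), $G\to 0$ uniformly near $q$. Because the projections are submersions, each $\partial^\beta f_j(x^j)$ converges as a distribution on $\Gamma$. In the limit, all derivatives of $\lambda$ vanish, so $\lambda$ is a constant vector $a$ near $q$. Equation \eqref{mult} for $j=1$ then shows that $v-a\cdot u$ has zero distributional gradient near $x^1$. $\blacksquare$

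\subsection{Profiles without Unanimous Comparisons}
For $q=(x,y,z,w)\in X^4$, put
\[h=y-x,\quad k=z-x,\quad c=x-y-z+w,\quad \rho(q)=|c|+|h||k|.\]
Then, $\rho(q)=0$ if and only if $(x,w)=(y,z)$ or $(x,w)=(z,y)$. In that case, $\Delta f(q)=0$ for every $f$. For a smooth scalar or vector function $g$ on $\R^d$,
\begin{equation}\label{taylor}
\Delta g(q)=\int_0^1Dg(w-sc)c\,ds+\int_0^1\!\!\int_0^1D^2g(x+sh+tk)(h,k)\,ds\,dt.
\end{equation}
Hence, with the $C^2$ norm taken on a fixed large ball,
\begin{equation}\label{upper}
|\Delta g(q)|\le\|g\|_{C^2}\,\rho(q).
\end{equation}
For $O\subset X$, let $\mathscr{S}(O)$ be the set of profiles $u$ for which there is $\kappa>0$ such that
\[|\Delta u(q)|\ge\kappa\rho(q)\quad\mbox{for all }q\in O\times X^3.\]
By \eqref{upper}, $\mathscr{S}(O)$ is open. Let $\mathscr{S}$ be the union of the $\mathscr{S}(O)$ over all open balls $O\subset X$. Then $\mathscr{S}$ is open and contains $\mathscr{S}(X)$.

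\head{Lemma 6}. Harvey's theorem fails strongly at every $u\in\mathscr{S}$.

\head{Proof of Lemma 6}. Let $u\in\mathscr{S}(O)$ for an open ball $O\subset X$. Choose a smooth $g$ with support in $O$ that is not a linear combination of $1,u_1,...,u_n$ on $X$, and scale it so that $\|g\|_{C^2}\le\kappa/2$.

If no point of $q$ lies in $O$, then $\Delta g(q)=0$. Otherwise, we can bring such a point to the first position by a permutation that changes $\Delta$ at most by a sign. In both cases, $|\Delta g(q)|\le|\Delta u(q)|/2$. Put $v=\sum_iu_i+g$. If all $\Delta u_i(q)\ge 0$, then $\Delta v(q)\ge\frac12\sum_i\Delta u_i(q)$. Thus, $v$ satisfies (I$^+$) but not \eqref{util}. $\blacksquare$

\head{Lemma 7}. If $n\ge d+N(d)$, then $\mathscr{S}(X)\neq\emptyset$. If $n>3d$, every typical profile is in $\mathscr{S}$. If $n>4d$, every typical profile is in $\mathscr{S}(X)$.

\head{Proof of Lemma 7}. If $n\ge d+N(d)$, choose a nonsingular symmetric $B$ with values in $\R^{n-d}$, and put $u(x)=(x,B(x,x))$. The first block of $\Delta u(q)$ is $c$. By \eqref{taylor}, the second is $2B(h,k)+O(|c|)$, uniformly on $X^4$. By compactness, $|B(h,k)|$ is at least a positive multiple of $|h||k|$. Hence, $u\in\mathscr{S}(X)$.

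Next, let $u$ be typical. We claim that, if $q_\nu\to q=(x,y,z,w)$ in $X^4$, $\rho(q_\nu)>0$, and $\Delta u(q_\nu)/\rho(q_\nu)\to 0$, then $\Q(x)$ has transcendence degree at least $n-3d$. There are three cases, in which we pass to subsequences as necessary.
\begin{enumerate}[1)]
\item If $\rho(q)>0$, then $\Delta u(q)=0$ is a nontrivial linear relation among values of $u$.
\item Suppose that $x=y\neq z=w$; the case with $y$ and $z$ exchanged is the same. Then $\rho(q_\nu)$ is at most a constant times $|x_\nu-y_\nu|+|w_\nu-z_\nu|$. Dividing $\Delta u(q_\nu)$ by this sum, we obtain $Du(x)h'+Du(w)k'=0$ for some $(h',k')\neq 0$.
\item If $x=y=z=w$, divide \eqref{taylor} by $\rho(q_\nu)$. We obtain
\[Du(x)c'+D^2u(x)(h',k')=0,\]
where $|k'|=1$ and $|c'|+|h'|=1$.
\end{enumerate}
Each case gives a relation as in Lemma 2.3), over a field generated by $x$ and $3d$ further numbers. This proves the claim.

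If $n>3d$, no such sequence exists with $x$ a rational interior point. By compactness, $u\in\mathscr{S}(O)$ for a small ball $O$ around such a point. If $n>4d$, no such sequence exists at all, so $u\in\mathscr{S}(X)$. $\blacksquare$

\subsection{Proof of Theorem 1}
The second assertion follows from Lemmas 6 and 7. Suppose that $n<d+N(d)$. Then $2\le n\le 3d-2$, and so $d\ge 2$. By Lemma 1, it suffices to show that Harvey's theorem holds at every typical $u$.

\head{Step 1}. There is a nonzero rational polynomial $\Theta_0$ with the following property. If $x$ is an interior point and $\Theta_0[u](x)\neq 0$, then there are interior points $y,z,w$ such that
\begin{enumerate}[1)]
\item $x,y,z,w$ are distinct and $\Delta u(x,y,z,w)=0$;
\item the derivative of $\Delta u$ in $(y,z,w)$ has rank $n$, and its kernel contains a vector whose three $\R^d$-components are all nonzero.
\end{enumerate}

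\head{Proof of Step 1}. For a linear map $A:\R^d\to\R^n$ and a symmetric bilinear map $B:\R^d\times\R^d\to\R^n$, define
\[\Phi(h,k,c)=Ac+B(h,k)\qquad(h\neq 0,\ k\neq 0).\]
For fixed nonzero $h,k$, the map $B\mapsto B(h,k)$ is onto. By parametric transversality, $0$ is a regular value of $\Phi$ for almost all $(A,B)$. The exceptional set is semialgebraic over $\Q$. Hence, there is a nonzero rational polynomial $\Theta_0(A,B)$ outside whose zero set $0$ is a regular value of $\Phi$ and $A$ has rank $\min\{n,d\}$.

Take $A=Du(x)$ and $B=D^2u(x)$. The space $\R^n/A(\R^d)$ has dimension less than $N(d)$. Therefore, the composite of $B$ with the quotient map is singular, and $\Phi$ has a zero $(h,k,c)$. Multiplying $h$ and $c$ by a common nonzero number, we may assume that $0,h,k,h+k$ are distinct. Note that $(h,k,2c)$ lies in the kernel of $D\Phi$ at this zero.

Now substitute
\[y=x+\varepsilon h',\quad z=x+\varepsilon k',\quad w=x+\varepsilon(h'+k')+\varepsilon^2c'.\]
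By Taylor's formula, $\varepsilon^{-2}\Delta u(x,y,z,w)$ extends smoothly to $\varepsilon=0$, where it equals $\Phi(h',k',c')$. By the implicit function theorem, for small $\varepsilon>0$ it has a regular zero near $(h,k,c)$, with a kernel vector near $(h,k,2c)$. For such $\varepsilon$, the substitution is an affine isomorphism. Both 1) and 2) follow. $\blacksquare$

\gap
Regard $\Theta^*$ of Lemma 5 as a polynomial in the variables belonging to the last three points. Let $\Theta_1$ be one of its nonzero coefficients. This is a rational polynomial in the derivatives at the first point.

\head{Step 2}. A continuous $v$ satisfying (I) is locally utilitarian at every interior point $x$ with $(\Theta_0\Theta_1)[u](x)\neq 0$.

\head{Proof of Step 2}. Near the triple found in Step 1, the solutions $(y,z,w)$ of
\begin{equation}\label{fibre}
u(y)+u(z)-u(w)=u(x)
\end{equation}
form a manifold, which is a graph over $3d-n$ of the coordinates. Shrink it so that $y,z,w$ range in disjoint subsets of the interior of $X$, and each of the three projections has a nowhere vanishing differential. The level sets of these projections are then closed and nowhere dense. We can therefore choose, one after another, infinitely many pairwise disjoint triples on this manifold whose $3d-n$ free coordinates are rational.

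Let $E$ be generated by $u(x)$ and the finitely many derivatives at $x$ that occur in $\Theta^*$. Apply Lemma 2.2) with $r=n$ and the equations \eqref{fibre}. We obtain a triple whose derivatives are algebraically independent over $E$. Because $\Theta_1[u](x)\neq 0$, we have $\Theta^*(\zeta(x,y,z,w))\neq 0$, and Lemma 5 applies. $\blacksquare$

\gap
By Step 2 and Lemma 3, $v$ has the form \eqref{util}. Finally, apply Step 1 at a rational interior point. The rank condition shows that $\Delta u(X^4)$ contains a neighborhood of $0$. For each $i$, it therefore contains a positive multiple of the $i$-th unit vector, and (I$^+$) implies $a_i>0$. $\blacksquare$

\subsection{Proof of Theorem 2}
The second assertion follows from Lemmas 1, 6, and 7. For the first, we treat $n=3d$, and deduce the other cases at the end. Lemma 5 is not available here. Instead, we build a profile from finitely many flat pieces, and show that its rigidity survives perturbation by an inequality of the type introduced by Lasota and Yorke (1973).

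A {\bf disc} is a closed ball in a $d$-dimensional affine subspace of $\R^n=(\R^d)^3$. A {\bf frame} is a triple of discs whose direction spaces span $\R^n$. Its {\bf region} is the open set of points $c=\tau_1+\tau_2-\tau_3$, where $\tau_j$ is in the relative interior of the $j$-th disc. Each $\tau_j$ is an affine function of $c$. The frame {\bf expands} a $d$-dimensional subspace $T$ if $|D\tau_j\,\xi|>24|\xi|$ for every $j$ and every nonzero $\xi\in T$.

We construct two families of discs. First, take $c$ with $|c|\le 2$ and any $T$. In orthonormal coordinates in which $T=\{(\xi,0,0)\}$, consider the direction spaces
\[\{(0,\xi,0)\},\quad\{(0,0,\xi)\},\quad\{(-\xi/25,\xi,\xi)\}.\]
A frame with these directions expands $T$. After a small perturbation, it still does, and each direction space projects isomorphically onto each of the three original factors of $(\R^d)^3$. Take discs of radius $1/10$ with these directions and with centers $c/3,c/3,-c/3$. By compactness, there is a finite family $\mathscr{F}$ of such frames with the following property: for every $|c|\le 2$ and every $T$, some member expands $T$ and has $c$ in its region. All discs of $\mathscr{F}$ lie in $\{|c|<0.8\}$.

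Second, for $t\in\R^d$, put
\[e_0(t)=(t,t,t),\ e_1(t)=(-t,0,0),\ e_2(t)=(0,-t,0),\ e_3(t)=(0,0,-t),\]
and let $(s_0,s_1,s_2,s_3)=(1,-1,-1,1)$. Put $\eta=1/100$. Let $H\subset\R^d$ consist of $0$ and the unit coordinate vectors multiplied by $\eta$ or by $\sqrt2\eta$. For $i\neq j$ and $h\in H$, take the disc
\[D(i,j,h)=\{s_i(e_i(t)+e_j(h))\mid|t|\le 1\},\]
parametrized by $t$. For $h=0$, we count this as a single disc $D(i)$.

Let $Y$ be the disjoint union of the discs of both families, and let $\iota:Y\to\R^n$ be the inclusion on each disc. Note that $|\iota|<2$. For a smooth $p:Y\to\R^n$, call a continuous $f:Y\to\R$ {\bf $p$-compatible} if $\Delta p(q)=0$ implies $\Delta f(q)=0$ for $q\in Y^4$.

Let $W$ be a compact convex subset of a disc, with nonempty relative interior, such that $\iota(W)$ lies in the region of a frame made of discs of $Y$. If $p$ is near $\iota$, the inverse function theorem solves $p(y)=p(\tau_1^py)+p(\tau_2^py)-p(\tau_3^py)$ for $y\in W$. Hence, every $p$-compatible $f$ satisfies
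\begin{equation}\label{frame}
f=f\circ\tau_1^p+f\circ\tau_2^p-f\circ\tau_3^p\quad\mbox{on }W.
\end{equation}
As $p\to\iota$ in $C^\infty$, we have $\tau_j^p\to\tau_j\circ\iota$ in $C^\infty$. We use \eqref{frame} only when the three affine maps $\tau_j\circ\iota$ are injective. Then, for $p$ near $\iota$, each $\tau_j^p$ is a diffeomorphism onto its image.

A test function is a smooth function $\phi$ on $Y$ with compact support in the relative interiors of the discs. Put
\[\|\phi\|=\int_Y|\nabla\phi|,\qquad\|f\|_*=\sup_{\|\phi\|\le 1}\left|\int_Yf\phi\right|.\]
By Poincar\'e's inequality, $\|f\|_*<\infty$ for continuous $f$.

\head{Step 1}. There are test functions $\phi_1,...,\phi_m$ such that, for all $p$ near $\iota$ and all $p$-compatible $f$,
\begin{equation}\label{apriori}
\|f\|_*\le 2\max_r\left|\int_Yf\phi_r\right|.
\end{equation}

\head{Proof of Step 1}. Cover $Y$ by the interiors in $Y$ of finitely many sets $W$ as above, each with a frame of $\mathscr{F}$ that expands the direction of $W$. Take a subordinate smooth partition of unity $(\chi_W)$. For a diffeomorphism $\tau$, write $\tau_*\phi=(\phi/|\det D\tau|)\circ\tau^{-1}$. By \eqref{frame}, $\int f\phi=\int f\,\mathscr{L}\phi$, where
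\[\mathscr{L}\phi=\sum_W\left[(\tau_1^p)_*+(\tau_2^p)_*-(\tau_3^p)_*\right](\chi_W\phi).\]
For $p$ near $\iota$, each $\tau=\tau_j^p$ expands tangent vectors by a factor of at least $24$. A change of variables gives
\[\|\tau_*(\chi_W\phi)\|\le\frac1{24}\int\chi_W|\nabla\phi|+C_W\int|\phi|,\]
where $C_W$ is uniform on a $C^2$ neighborhood of $\iota$. Summing, we obtain
\[\|\mathscr{L}\phi\|\le\frac18\|\phi\|+C\int|\phi|\]
for some $C>0$ independent of $p$.

By Rellich's theorem, the set $\{\|\phi\|\le 1\}$ is totally bounded in $L^1$. Choose in it a finite $1/(4C)$-net $\phi_1,...,\phi_m$ for the $L^1$ norm. If $\|\phi\|\le 1$, then $\|\mathscr{L}(\phi-\phi_r)\|\le 1/2$ for some $r$. Hence, $|\int f\phi|\le|\int f\phi_r|+\|f\|_*/2$, and \eqref{apriori} follows. $\blacksquare$

\head{Step 2}. For all $p$ near $\iota$ in $C^\infty$, every $p$-compatible function has the form $a\cdot p+b$.

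\head{Proof of Step 2}. Otherwise, there are $p_\nu\to\iota$ and $p_\nu$-compatible $f_\nu$ not of this form. Because $\iota(Y)$ affinely spans $\R^n$, we can fix test functions $\psi_0,...,\psi_n$ such that the numbers $\int(a\cdot\iota+b)\psi_l$ determine $(a,b)$. For large $\nu$, subtracting an affine function of $p_\nu$ and rescaling, we may assume that $\int f_\nu\psi_l=0$ for all $l$ and that $\|f_\nu\|_*=1$.

A subsequence converges, on every test function, to a distribution $f$. By \eqref{apriori}, $f\neq 0$. For each test function $\phi$ supported in the interior of $W$, the functions $(\tau_j^{p_\nu})_*\phi$ converge in the norm $\|\cdot\|$. Hence, $f$ satisfies \eqref{frame} with $p=\iota$ in the sense of distributions.

Let $g_{i,j,h}$ and $g_i$ denote $s_if$ on $D(i,j,h)$ and $D(i)$, as distributions in $t$. Let $\{i,i',i'',j\}=\{0,1,2,3\}$. We have $\sum_le_l(t)=0$, and the ranges of any three of the $e_l$ span $\R^n$. Thus, \eqref{frame} gives
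\[g_{i,j,h}(t)+g_{i',j,h'}(t)+g_{i''}(t)+g_j(t-h-h')=0\]
for $h,h'\in H$ and $|t|<1-3\eta$. The alternating sum of these equations for $(h,h')$, $(h,0)$, $(0,h')$, and $(0,0)$ is
\begin{equation}\label{diff}
g_j(t-h-h')-g_j(t-h)-g_j(t-h')+g_j(t)=0.
\end{equation}

If a smooth function $G$ satisfies $G(t-h)=G(t)$ for all $h\in H$ and $|t|<r$, then $G$ is constant on $|t|<r-3\eta$. Indeed, on each coordinate segment of length $(1+\sqrt2)\eta$ in the ball of radius $r$, it is invariant under an irrational rotation. Mollify $g_j$ in \eqref{diff}. Apply this observation first to $g_j(t-h')-g_j(t)$, and then to the partial derivatives of $g_j$. Removing the mollification, we find that $g_j$ is affine on $|t|<0.9$.

Now use \eqref{frame} for the frame $(D(1),D(2),D(3))$. It shows that $f=a\cdot\iota+b$ on all discs of $\mathscr{F}$, with a single pair $(a,b)$. Using the frames of $\mathscr{F}$, we obtain the same formula on all discs of $Y$. Since $f$ annihilates every $\psi_l$, we have $f=0$, a contradiction. $\blacksquare$

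\gap
Identify the discs of $Y$ affinely with disjoint closed balls in the interior of $X$. Using cutoff functions, choose $u^0\in C^\infty(\R^d,\R^{3d})$ that equals $\iota$ on $Y$ and satisfies $|u^0|<2$ on $X$. Let $u$ be sufficiently near $u^0$. Then $|u|<2$ on $X$, Step 2 applies to $u|_Y$, and the frames of $\mathscr{F}$ show that
\begin{equation}\label{cover}
\{|c|\le 2\}\subset\{u(y)+u(z)-u(w)\mid y,z,w\in Y\}.
\end{equation}
If a continuous $v$ satisfies (I), then $v=a\cdot u+b$ on $Y$ by Step 2. Applying \eqref{cover} to $c=u(x)$ and using (I), we obtain this formula at every $x\in X$. By \eqref{cover}, $\Delta u(X^4)$ also contains a neighborhood of $0$, so (I$^+$) makes all weights positive. This proves the case $n=3d$.

If $n<3d$, keep only the first $n$ components of the profiles just constructed. This gives a nonempty open subset of $\mathscr{U}$. Axiom (I) for these $n$ people implies (I) for all $3d$ people, so $v=\sum_{i\le 3d}a_iu_i+b$. Take a quadruple for which $\Delta u$ is a positive multiple of the $i$-th unit vector of $\R^{3d}$. If $i>n$, axiom (I) for the first $n$ people gives $a_i=0$. If $i\le n$, axiom (I$^+$) gives $a_i>0$. $\blacksquare$

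\subsection{Proof of Theorem 3}
For 2), take the open set $\mathscr{S}(X)$. By Lemmas 1 and 7, it is nonempty, and it is dense if $n>4d$. For $u\in\mathscr{S}(X)$, $\Delta u(q)=0$ implies $\rho(q)=0$, so every function satisfies (I). It suffices to put $u_i^*=\varphi_i\circ u_i$ and $v=v^*=\sum_iu_i^*$.

For 1), recall that $d\ge 2$. Let $u$ be typical, and take a Harsanyi--Harvey society based on $u$. By the proof of Theorem 1, $v=a\cdot u+b$. By Harsanyi's theorem, $v^*=\sum_ia_i^*u_i^*+b^*$ with all $a_i^*>0$. Write $a_i^*u_i^*=\varphi_i\circ u_i$. The function $\varphi_i$ is strictly increasing and maps an interval onto an interval, so it is continuous. For the same reason, $v^*-b^*=\psi(a\cdot u)$ for a continuous $\psi$. Thus,
\begin{equation}\label{pex}
\psi(a\cdot u(x))-\sum_{l=1}^n\varphi_l(u_l(x))=0\qquad(x\in X).
\end{equation}
If $a=0$, replace it by any nonzero vector and take $\psi$ constant. We may therefore assume that $a\neq 0$. We must show that every $\varphi_i$ is affine.

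\head{Step 1}. If the derivatives of $u$ at an interior point $x$ are algebraically independent over $\Q(a)$, then each $\varphi_i$ is affine near $u_i(x)$.

\head{Proof of Step 1}. Let $K$ be generated over $\Q(a)$ by indeterminates $\zeta_{i\beta}$, $|\beta|\ge 1$, and put $U_i=\sum_\beta\zeta_{i\beta}\xi^\beta/\beta!$, where $\xi$ now consists of $d$ variables. Suppose that one-variable series $\Psi,\Phi_1,...,\Phi_n$ over $K$, without constant terms, satisfy $\Psi(a\cdot U)=\sum_l\Phi_l(U_l)$. Applying $\delta=\partial/\partial\zeta_{i\beta}$ to coefficients gives
\[\big[a_i\Psi'(a\cdot U)-\Phi_i'(U_i)\big]\frac{\xi^\beta}{\beta!}=\sum_l(\delta\Phi_l)(U_l)-(\delta\Psi)(a\cdot U).\]
Modulo terms of degree greater than $p$, the right sides for all $\beta$ lie in a space of dimension at most $(n+1)p$. If the bracket were nonzero, the left sides would span a space whose dimension grows like $p^d$. Since $d\ge 2$, the bracket is zero. In particular, $a_i\Psi'(0)-\Phi_i'(0)=0$.

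We transfer this as in Lemma 5. For smooth $\psi$ and $\varphi_l$, let $G$ denote the left side of \eqref{pex}. Each $\partial^\gamma G$ with $|\gamma|\ge 1$ is a linear form in their derivatives, with coefficients in $K$. We have just shown that $a_i\psi'-\varphi_i'$ vanishes on all $K$-valued solutions of these forms. It is therefore a finite $K$-linear combination of them, and by algebraic independence no denominator vanishes at $x$. For the same reason, $a\cdot u$ and all $u_l$ are submersions near $x$. Mollifying our continuous $\psi$ and $\varphi_l$ and passing to the limit, we obtain
\[a_i\,\psi'\circ(a\cdot u)=\varphi_i'\circ u_i\qquad(i=1,...,n)\]
near $x$, in the sense of distributions.

Because $\varphi_i$ is strictly increasing, this implies $a_i\neq 0$ for every $i$. Since $n\ge 2$ and $d\ge 2$, algebraic independence now shows that the gradients of $a\cdot u$ and $u_i$ at $x$ are linearly independent. Use these two functions as part of a coordinate system. The left side does not depend on the coordinate $u_i$, so $\varphi_i''=0$ near $u_i(x)$. $\blacksquare$

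\head{Step 2}. Every interior point $t$ of $u_i(X)$ equals $u_i(x)$ for some $x$ as in Step 1.

\head{Proof of Step 2}. In the interior of $X$, join a point where $u_i<t$ to a point where $u_i>t$ by segments parallel to the axes with rational endpoints. By Lemma 2.1), the level set $\{u_i=t\}$ is nowhere dense. After a small rational translation of the path, it therefore contains no endpoint. Then $u_i-t$ has opposite signs at the ends of some segment.

Small rational translates of this segment in a transverse direction give infinitely many points with $u_i=t$ and with $d-1$ rational coordinates. Lemma 2.2), with $r=1$ and $E=\Q(a,t)$, gives the required point. $\blacksquare$

\gap
By Steps 1 and 2, $\varphi_i$ is locally affine on the interior of the interval $u_i(X)$. It is continuous and strictly increasing, so it is affine with positive slope. Hence, $u_i^*$ is a positive affine transform of $u_i$. $\blacksquare$

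\section*{References}

\begin{description}
\item{[1]} Alt, F. 1936. \"Uber die Messbarkeit des Nutzens. Zeitschrift f\"ur National\"okonomie 7, 161-169.

\item{[2]} Bochnak, J., Coste, M., Roy, M.-F. 1998. Real Algebraic Geometry. Springer, Berlin.

\item{[3]} Conlon, D., Gowers, W. T. 2017. Freiman Homomorphisms on Sparse Random Sets. Q. J. Math. 68, 275-300.

\item{[4]} De Meyer, B., Mongin, P. 1995. A Note on Affine Aggregation. Econ. Lett. 47, 177-183.

\item{[5]} Fleurbaey, M., Mongin, P. 2016. The Utilitarian Relevance of the Aggregation Theorem. Am. Econ. J. Microecon. 8(3), 289-306.

\item{[6]} Harrison, M. 2020. Introducing Totally Nonparallel Immersions. Adv. Math. 374, 107346.

\item{[7]} Harsanyi, J. C. 1955. Cardinal Welfare, Individualistic Ethics, and Interpersonal Comparisons of Utility. J. Political Econ. 63, 309-321.

\item{[8]} Harvey, C. M. 1999. Aggregation of Individuals' Preference Intensities into Social Preference Intensity. Soc. Choice Welf. 16, 65-79.

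\item{[9]} Hopf, H. 1940. Systeme symmetrischer Bilinearformen und euklidische Modelle der projektiven R\"aume. Vierteljschr. Naturforsch. Ges. Z\"urich 85, 165-177.

\item{[10]} H\"ormander, L. 1990. The Analysis of Linear Partial Differential Operators I, 2nd ed. Springer, Berlin.

\item{[11]} Hosoya, Y. 2023. Utilitarian Theorems and Equivalence of Utility Theories. arXiv:2304.09973.

\item{[12]} Lasota, A., Yorke, J. A. 1973. On the Existence of Invariant Measures for Piecewise Monotonic Transformations. Trans. Am. Math. Soc. 186, 481-488.

\item{[13]} Le Gal, O. 2010. A Generic Condition Implying O-minimality for Restricted $C^\infty$-functions. Ann. Fac. Sci. Toulouse Math. 19, 479-492.

\item{[14]} Luce, R. D., Raiffa, H. 1957. Games and Decisions: Introduction and Critical Survey. Wiley, New York.

\item{[15]} Pereira, J. V., Pirio, L. 2015. An Invitation to Web Geometry. Springer, Cham.

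\item{[16]} Wang, Y., Xu, Z. 2019. Generalized Phase Retrieval: Measurement Number, Matrix Recovery and Beyond. Appl. Comput. Harmon. Anal. 47, 423-446.
\end{description}

\end{document}
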